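# Node Cloning on Randomly Labeled, Nearly Regular Constraint Graphs: A Rate–Distortion Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scripps and Tan measure a constrained clustering by its impurity, its incompleteness and the number of node copies it uses. We determine the asymptotic trade-off among these three quantities when the constraints carry no structure. Take any nearly regular graph with $m$ edges and degree $\Delta\to\infty$. Independently make each edge a must-link with a fixed probability, and a cannot-link otherwise. For fixed $\alpha,\beta\ge0$ with $\alpha+\beta<1$, the smallest clustering with impurity at most $\alpha$ and incompleteness at most $\beta$ has, with high probability, $(1+o(1))R(\alpha,\beta)\,m/\ln\Delta$ node copies. Here $R$ is Shannon's rate–distortion function for the two error rates. The formula is the same for complete graphs, hypercubes and regular graphs of large girth. It also gives the limiting optimum of the Scripps–Tan objective when a clone costs on the order of $\ln\Delta$ violations. The proof establishes existence and does not give an efficient algorithm.

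## 1. Introduction

A clustering that meets a bridge-node must break a must-link (ML), violate a cannot-link (CL), or clone a node. Scripps and Tan [17] introduced one metric for each outcome: incompleteness, impurity and overlap. They observed a trade-off between the first two in text data, and used cloning to bring both to zero.

To interpret such measurements we need a baseline. Suppose we keep the constrained pairs of a data set but decide by coin flips which of them are must-links. Which combinations of the three metrics can still be reached? A clustering that does better is evidence of structure in the original labels.

One might expect the answer to depend on where the constraints lie. Consider three cases:

- If all pairs are constrained, a pure cluster is a clique in a random graph, so it has logarithmic size.
- If the constraints are sparse, most pairs are unconstrained and pure clusters can be very large.
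- If the constraint graph has large girth, every small cluster induces a forest, so it covers fewer edges than it has nodes.

We show that, for nearly regular graphs of large degree $\Delta$, these differences do not affect the leading term. The best clustering is an asymptotically optimal lossy code for the labels, in which each node copy carries $\log_2\Delta$ bits.

Our contributions, all for independent random labels on such graphs, are:

1. a lower bound on the number of node copies for each fixed impurity and incompleteness,
2. a matching upper bound, which includes the cases where either metric must be exactly zero, and
3. the limiting optimum of the three-cost objective of [17], in the range where all three costs compete.

Section 2 gives the model. Section 3 states the main theorem and proves the lower bound. Sections 4 and 5 prove the upper bound, and Section 6 applies the theorem. Related work is discussed in Section 7 and open questions in Section 8.

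## 2. Preliminaries

### 2.1 Graph Representation

The *constraint graph* $\Gamma=(V,E)$ has $n$ nodes and $m$ edges, one edge for each constrained pair. All other pairs are can-links.

DEFINITION 1 [*Nearly Regular*]: *A sequence of constraint graphs is nearly regular of degree $\Delta$ if the maximum degree is at most $\Delta$, $\Delta\to\infty$, and $m=(1-o(1))n\Delta/2$.*

The degree may grow arbitrarily slowly with $n$. All limits are taken along the sequence, and *whp* means with probability tending to one. We write $L=\ln\Delta$. A quantity is *negligible* if it is $O(L^{-C})$ for every fixed $C$.

DEFINITION 2 [*Random Labeling*]: *Fix $a\in(0,1)$. The labels $X_e$, $e\in E$, are independent Bernoulli$(a)$ variables. An edge is ML if $X_e=1$ and CL if $X_e=0$.*

EXAMPLE 1. *Give all pairs independent similarities from one continuous distribution. Put the thresholds at its upper and lower $p$-quantiles, where $p\le1/2$ and $np/\ln n\to\infty$. Then whp $\Gamma$ is nearly regular of degree $(1+o(1))2pn$. Given $\Gamma$, the labeling is random with $a=1/2$.*

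### 2.2 Metrics

A *clustering* is a list of subsets of $V$ whose union is $V$. An edge is *covered* if some cluster contains both of its ends.

DEFINITION 3 [*Impurity, Incompleteness, Size*]: *Impurity is the fraction of CL edges that are covered. Incompleteness is the fraction of ML edges that are not covered. The size $W$ is the sum of the cluster sizes.*

In the language of [17], the cloned graph has $W$ nodes, $W-n$ of them are additional, and the overlap is $1-n/W$. Let $W^*(\alpha,\beta)$ be the least size of a clustering with impurity at most $\alpha$ and incompleteness at most $\beta$.

### 2.3 Tools

Let $h$ be the binary entropy in nats, $\mathrm{KL}$ the relative entropy, and $\mathrm{TV}$ the total variation distance. Let $D(y\|x)$ be the relative entropy of Bernoulli$(y)$ with respect to Bernoulli$(x)$. We use the chain rule, the convexity of $\mathrm{KL}$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [6]. We also use three standard facts.

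**(F1)** A Binomial$(N,a)$ variable equals $fN$ with probability at most $\exp(-N D(f\|a))$ [6].

**(F2)** In a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, at most $(3\Delta)^\ell$ connected sets of $\ell$ nodes contain a given node [5].

**(F3)** (Janson's inequality [2].) Select the elements of a finite set independently, and let $A_i$ be the event that all elements of a subset $I_i$ are selected. The probability that no $A_i$ occurs is at most $\exp(-\sum_i\Pr A_i+\sum\Pr(A_i\cap A_j))$. The second sum is over unordered pairs $i\ne j$ with $I_i\cap I_j\ne\emptyset$.

## 3. Effect of Random Labels on Clustering

### 3.1 The Trade-off

DEFINITION 4 [*Rate*]: *For $\alpha,\beta\ge0$ with $\alpha+\beta<1$, put $\rho=a(1-\beta)+(1-a)\alpha$ and*
$$R(\alpha,\beta)=h(\rho)-a\,h(\beta)-(1-a)\,h(\alpha).$$
*On the rest of $[0,1]^2$ put $R=0$.*

For $\alpha+\beta<1$, this is the mutual information between the label of an edge and the event that it is covered, when the error rates are $\alpha$ and $\beta$. It is positive there.

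The function $R$ is continuous. It is also non-increasing in each argument. Indeed, its partial derivatives are $(1-a)(h'(\rho)-h'(\alpha))$ and $a(h'(1-\beta)-h'(\rho))$, and $\alpha<\rho<1-\beta$.

THEOREM 1. *Fix $a\in(0,1)$ and $\alpha,\beta\ge0$ with $\alpha+\beta<1$. Let $\Gamma$ be nearly regular of degree $\Delta$ and randomly labeled. Then whp*
$$W^*(\alpha,\beta)=(1+o(1))\,R(\alpha,\beta)\,\frac{m}{\ln\Delta}.$$

EXAMPLE 2. *For $a=1/2$, a smallest pure and complete clustering has $(1+o(1))\Delta/(2\log_2\Delta)$ copies of an average node. The NAIVE method of [17], before merging, uses about $\Delta/2$.*

The randomness of the labels is needed. Split a complete graph into halves, with ML edges across and CL edges inside. A pure cluster then has at most two nodes, so a pure and complete clustering needs about $\Delta/2$ copies per node.

### 3.2 The Lower Bound

PROOF OF THE LOWER BOUND: Replace each cluster by the components it induces in $\Gamma$. This changes neither the size nor the set of covered edges.

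We count the clusterings into connected sets that have size at most $W$. Root each cluster at its first node, and list the clusters in the order of their roots. There are at most $2^{n+W}$ choices for the numbers of clusters at the roots, and then at most $2^W$ choices for their sizes. By (F2), the total count is at most $2^n(12\Delta)^W$.

Fix one such clustering before drawing the labels. Suppose it covers $m_1$ edges and misses $m_0$. Let $f_1$, $f_0$ and $f$ be the fractions of ML edges among the covered edges, the missed edges and all edges. The empirical mutual information $I$ between label and coverage satisfies
$$m_1D(f_1\|a)+m_0D(f_0\|a)=mI+mD(f\|a)\ge mI.$$
Write $R=R(\alpha,\beta)$ and fix a small $\delta>0$. By (F1),
$$\Pr(I\ge R-\delta)\le(m+1)^2\exp(-(R-\delta)m).$$
Since $n=o(m)$, a union bound shows that whp every clustering of size at most $(R-2\delta)m/\ln(12\Delta)$ has $I<R-\delta$.

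Also $f=a+o(1)$ whp. In that case, monotonicity of the rate and its continuity in $a$ show that every clustering with impurity at most $\alpha$ and incompleteness at most $\beta$ has $I\ge R-o(1)$. Letting $\delta\to0$ completes the proof. ■

## 4. Methodology for Planting Clusters

A good clustering is easy to obtain if we choose random clusters first and then draw labels that suit them. We will show that such *planted* labels can be coupled with a random labeling so that the two agree on almost all edges.

The clusters are planted one at a time. Each is slightly too small to be located from the labels, even when all earlier clusters are known.

### 4.1 The Schedule

Fix $\varepsilon\in(0,1)$ and $\alpha',\beta'\ge0$ with $\alpha'+\beta'<1$. Put
$$\rho=a(1-\beta')+(1-a)\alpha',\qquad y=\frac{a(1-\beta')}{\rho},\qquad x_*=\frac{a\beta'}{1-\rho}.$$
Thus $y$ and $x_*$ are the intended ML densities on covered and uncovered edges. We have $0\le x_*<a<y\le1$ and $a=\rho y+(1-\rho)x_*$. By the symmetry of mutual information,
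$$R(\alpha',\beta')=h(a)-\rho h(y)-(1-\rho)h(x_*).\tag{1}$$

Start with $x_0=a$ and $q_0=1$. As long as $x_t>\max(x_*,L^{-2})$, define $\theta_t$, $q_{t+1}$ and $x_{t+1}$ by
$$\theta_t=\frac{2(1-\varepsilon)L}{\Delta\,q_t\,D(y\|x_t)},\qquad q_{t+1}=(1-\theta_t^2)q_t,\qquad x_t=\theta_t^2y+(1-\theta_t^2)x_{t+1}.\tag{2}$$
Let $T$ be the index at which this stops. In what follows, constants may depend on $a,\alpha',\beta',\varepsilon$, and all estimates are uniform in $t$.

LEMMA 1. *For large $\Delta$ the schedule is finite and has the following properties.*

1. *For $t<T$ we have $cL/\ln L\le\theta_t\Delta\le CL$, with constants $c,C>0$.*
2. *For $t\le T$ we have $x_t\ge L^{-2}/2$ and $q_t\ge(y-a)/y$. Also $\sum_t\theta_t^2=O(1)$.*
3. *We have $x_T\to x_*$ and $q_T\to1-\rho$.*
4. *We have $n\sum_t\theta_t\le\dfrac{R(\alpha',\beta')+o(1)}{1-\varepsilon}\cdot\dfrac mL$.*

PROOF: The recursion preserves $q_t(y-x_t)=y-a$. Before stopping, therefore, $(y-a)/y\le q_t\le1$ and $D(y\|a)\le D(y\|x_t)\le2\ln L$. This gives part 1.

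Each step lowers $x_t$ by between $(y-a)\theta_t^2$ and $2\theta_t^2$. So the schedule stops, and it overshoots its target by $O(L^2/\Delta^2)$. Parts 2 and 3 follow, using $\sum_t\theta_t^2\le\ln(1/q_T)$.

For part 4, (2) gives
$$n\sum_t\theta_t=\frac{n\Delta}{2(1-\varepsilon)L}\sum_t(q_t-q_{t+1})D(y\|x_t).$$
Put $x(q)=y-(y-a)/q$. The function $D(y\|x(q))$ is decreasing in $q$, and it is the derivative of $(1-q)h(y)+q\,h(x(q))$. Hence the last sum is at most
$$\int_{q_T}^1D(y\|x(q))\,dq=h(a)-(1-q_T)h(y)-q_Th(x_T).$$
Now apply part 3 and (1). ■

DEFINITION 5 [*Planted Model*]: *In the model $P_t$, the clusters $S_0,\dots,S_{t-1}$ are independent, and $S_j$ contains each node independently with probability $\theta_j$. Given the clusters, the labels are independent. They are Bernoulli$(y)$ on covered edges and Bernoulli$(x_t)$ on all other edges.*

The model $P_0$ is the random labeling. In $P_t$, an edge is uncovered with probability $q_t$.

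### 4.2 Hiding One Cluster

Fix $t<T$, and abbreviate
$$S=S_t,\quad\theta=\theta_t,\quad q=q_t,\quad x=x_t,\quad x'=x_{t+1},\quad d=\theta\Delta.$$
Call $S_0,\dots,S_{t-1}$ the *old* clusters, and call an edge *free* if no old cluster covers it. In $P_{t+1}$, a free edge is Bernoulli$(y)$ if it lies inside $S$, and Bernoulli$(x')$ otherwise.

We need to know that the other labels say little about whether a given edge lies inside $S$. To test many edges at once, we enlarge the graph.

DEFINITION 6 [*Probed Graph*]: *Select each edge of $\Gamma$ independently with probability $\Delta^{-2}$. For each selected edge $e=vw$, add two new nodes, called probes. Join the first to $N(v)\setminus\{w\}$ and the second to $N(w)\setminus\{v\}$, where neighborhoods are taken in $\Gamma$. Call the resulting graph $\Gamma^+$ and its set of probes $B$.*

There are no edges inside $B$. Each probe joins each old cluster $S_j$ independently with probability $\theta_j$, which determines the free edges of $\Gamma^+$. We keep $S\subseteq V$ as before. Given all these choices, label the free edges independently, using Bernoulli$(y)$ inside $S\cup B$ and Bernoulli$(x')$ elsewhere.

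Let $\mu$ be the law of these labels given $\Gamma^+$ and the old clusters, but not $S$. Let $\nu$ be the product Bernoulli$(x')$ law on the same edges.

LEMMA 2. *We have $\mathbb E\,\mathrm{KL}(\mu\|\nu)\le\eta\,n/\Delta$ for a negligible $\eta$.*

PROOF: Put $r(1)=y/x'$ and $r(0)=(1-y)/(1-x')$. Both are at most $2L^2$. For $A\subseteq V$, let $\Lambda(A)$ be the product of $r(X_f)$ over the free edges $f$ inside $A\cup B$. If $S'$ is an independent copy of $S$, then $d\mu/d\nu=\mathbb E_{S'}\Lambda(S')$.

*Step 1: Restriction to $S$.* Condition on $\Gamma^+$, the old clusters, $S$, and the labels inside $S\cup B$. The remaining factors $r(X_f)$ are independent with mean one. Jensen's inequality therefore gives
$$\mathbb E\,\mathrm{KL}(\mu\|\nu)=\mathbb E\ln\mathbb E_{S'}\Lambda(S')\le\mathbb E\ln\mathbb E_{S'}\Lambda(S\cap S').\tag{3}$$

*Step 2: Nodes of high degree.* Let $H$ be the subgraph of $\Gamma^+$ induced by $S\cup B$. Call a node of $H$ *heavy* if it has more than $(1+\varepsilon/4)d$ neighbors in $S$, or more than $\varepsilon d/8$ neighbors in $B$.

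Given that a node belongs to $H$, the first count is dominated by Binomial$(\Delta,\theta)$. The second is dominated by twice a Binomial$(\Delta^2,\Delta^{-2})$ variable. By Chernoff's bound the node is heavy with probability $\exp(-\Omega(d))$, which is negligible by Lemma 1. Its degree has second moment $O(L^2)$.

The expected number of nodes of $H$ is $n\theta+2m\Delta^{-2}=O(Ln/\Delta)$. Let $z$ be the number of edges of $H$ that touch heavy nodes. By Cauchy–Schwarz, $\mathbb Ez$ is a negligible multiple of $n/\Delta$.

Delete the heavy nodes to obtain $H^\circ$, which has maximum degree at most $2d$. Let $S^\circ$ be what remains of $S$. Define $\Lambda^\circ$ like $\Lambda$, using only the edges of $H^\circ$. Then
$$\mathbb E_{S'}\Lambda(S\cap S')\le(2L^2)^z\,\mathbb E_{S'}\Lambda^\circ(S^\circ\cap S')\le(2L^2)^z\sum_{A\subseteq S^\circ}\theta^{|A|}\Lambda^\circ(A).$$

*Step 3: Connected sets.* The quantity $\Lambda^\circ(A)$ factors over the components of $\Gamma[A]$. So the last sum is at most $\prod_K(1+\theta^{|K|}\Lambda^\circ(K))$, where $K$ ranges over the nonempty subsets of $S^\circ$ that are connected in $\Gamma$.

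Put $s=L^{-1/2}$. Since $\ln(1+u)\le u^s/s$ for all $u\ge0$,
$$\ln\mathbb E_{S'}\Lambda(S\cap S')\le z\ln(2L^2)+\frac1s\sum_K\theta^{s|K|}\Lambda^\circ(K)^s.\tag{4}$$

*Step 4: One connected set.* Condition on $\Gamma^+$ and $S$. This determines $H^\circ$ and leaves the old clusters random.

For any set $F$ of edges of $H^\circ$, apply (F3) to the events $f\subseteq S_j$, where $f\in F$ and $j<t$. This gives
$$\Pr(\text{all edges of }F\text{ are free})\le\exp\Big(-|F|\sum_{j<t}\theta_j^2+2d|F|\sum_{j<t}\theta_j^3\Big)\le(q+o(1))^{|F|}.\tag{5}$$
Here we used $d\theta_j=O(L^2/\Delta)$, $\sum_j\theta_j^2=O(1)$ and $q=\prod_{j<t}(1-\theta_j^2)$.

A free edge of $H^\circ$ has a Bernoulli$(y)$ label $X$, and $|\ln r(X)|=O(\ln L)$ almost surely. Taylor expansion gives $\mathbb E\,r(X)^s=1+\sigma$, where
$$\sigma=sD(y\|x')+O(s^2\ln^2L)=(1+o(1))\,sD(y\|x)>0.$$

Let $|K|=\ell$. The number $N$ of edges of $H^\circ$ inside $K\cup B$ satisfies
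$$N\le\ell\Big(\frac{(1+\varepsilon/4)d}{2}+\frac{\varepsilon d}{8}\Big)=\frac{(1+\varepsilon/2)d\ell}{2}.$$
Expanding the product over these $N$ edges and using (5), we get
$$\mathbb E\,\Lambda^\circ(K)^s=\mathbb E\prod_f\big(1+\sigma\mathbf 1[f\text{ is free}]\big)\le\exp\big(\sigma(q+o(1))N\big).$$
By (2), $qD(y\|x)d/2=(1-\varepsilon)L$. Hence for large $\Delta$,
$$\mathbb E\,\Lambda^\circ(K)^s\le\exp\big((1-\varepsilon/2)sL\ell\big).$$

*Step 5: Summation.* We have $\ln(1/\theta)=L-O(\ln L)$. By (F2), there are at most $|S|(6d)^\ell$ sets $K$ of size $\ell$. So the conditional expectation of the last term in (4) is at most
$$|S|\sqrt L\,\sum_{\ell\ge1}\Big(6d\exp\big(-\varepsilon\sqrt L/3\big)\Big)^{\ell}.$$
This is a negligible multiple of $|S|$, and $\mathbb E|S|=O(Ln/\Delta)$. Together with (3) and Step 2, this proves the lemma. ■

### 4.3 Adding One Cluster

Planting $S$ by overwriting the labels inside it would change on the order of $\theta^2m$ labels. The next lemma shows that a negligible fraction of that number is enough.

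LEMMA 3. *Given the old clusters, the labelings of $P_t$ and $P_{t+1}$ can be coupled so that their expected number of disagreements, averaged over the old clusters, is at most $\eta'\theta_t^2m$. Here $\eta'$ is negligible.*

PROOF: In both models, the edges covered by old clusters have independent Bernoulli$(y)$ labels, independent of the other labels. Give them the same values in both.

Generate the labels $X$ of the free edges under $P_{t+1}$ in a fixed order, without revealing $S$. Given the earlier labels $X_{<e}$, the edge $e$ is ML with probability
$$x'+(y-x')\Pr(e\subseteq S\mid X_{<e}).$$
Under $P_t$ it is ML with probability $x=x'+(y-x')\theta^2$, whatever the earlier labels are. Couple the two Bernoulli variables optimally at each step.

Let $X_{-e}$ denote the labels of all free edges other than $e$. By Jensen's inequality, a disagreement at $e$ has probability at most
$$\mathbb E\big|\Pr(e\subseteq S\mid X_{-e})-\theta^2\big|=2\theta^2\,\mathrm{TV}(\mu_e^{\rm in},\mu_e).$$
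Here $\mu_e$ is the law of $X_{-e}$, and $\mu_e^{\rm in}$ is its law given that both ends of $e$ are in $S$. All these laws are conditional on the old clusters.

Let $\mu_e^{\rm out}$ be the law of $X_{-e}$ given that neither end is in $S$. Then $\mathrm{TV}(\mu_e,\mu_e^{\rm out})\le2\theta$. For every $e\in E$, free or not, put $\kappa_e=\mathrm{KL}(\mu_e^{\rm in}\|\mu_e^{\rm out})$. By Pinsker's inequality and Cauchy–Schwarz, the expected number of disagreements is at most
$$2\theta^2\Big(2\theta m+\sqrt{\tfrac m2\textstyle\sum_e\mathbb E\kappa_e}\Big).\tag{6}$$

It remains to bound the sum. For $e=vw$, split $X_{-e}$ into the labels $Z_e$ of edges that avoid $v$ and $w$, and the labels $Y_e$ of edges that touch them. The law of $Z_e$ is the same under $\mu_e^{\rm in}$ and $\mu_e^{\rm out}$. Under $\mu_e^{\rm out}$, the vector $Y_e$ is independent of $Z_e$ and has the product Bernoulli$(x')$ law $\nu_e$. Thus
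$$\kappa_e=\mathbb E_{Z_e}\,\mathrm{KL}\big(\mu_e^{\rm in}(Y_e\in\cdot\mid Z_e)\,\big\|\,\nu_e\big).\tag{7}$$

Now expand $\mathrm{KL}(\mu\|\nu)$ in the probed graph by the chain rule. Expose the labels on $\Gamma$ first, and then the labels at each pair of probes. Drop the first term, which is nonnegative. In the term for the probes of $e$, condition only on $Z_e$ instead of on all earlier labels. By convexity, this cannot increase the term.

The probes of $e$ have the same neighbors in $V\setminus\{v,w\}$ as $v$ and $w$. They join the old clusters by the same rule, and their edges are labeled as if they belonged to $S$. So the resulting term has the same expectation as (7). Each edge is selected with probability $\Delta^{-2}$, and therefore
$$\Delta^{-2}\sum_e\mathbb E\kappa_e\le\mathbb E\,\mathrm{KL}(\mu\|\nu)\le\eta\,n/\Delta.$$
Hence $\sum_e\mathbb E\kappa_e=O(\eta m)$, and (6) is a negligible multiple of $\theta^2m$. ■

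## 5. Toward an Optimal Clustering

We now prove the upper bound in Theorem 1. Choose $\alpha'\in[0,\alpha)$ if $\alpha>0$, and $\alpha'=0$ otherwise. Choose $\beta'$ in the same way. Table 1 summarizes the construction.

**Table 1: The PLANT construction**

Input: $\Gamma$ and its random labeling $X^0$
Output: A clustering

1. **for** $t=0,\dots,T-1$
2. &emsp;Given $X^t$ and $S_0,\dots,S_{t-1}$, draw $X^{t+1}$ from the coupling of Lemma 3.
3. &emsp;Draw $S_t$ from its conditional law in $P_{t+1}$, given $X^{t+1}$ and $S_0,\dots,S_{t-1}$.
4. **end**
5. Let $M=\{e:X^0_e\ne X^T_e\}$.
6. **if** $\alpha=0$, then for each $e\in M$ remove the first endpoint of $e$ from every $S_t$ that originally contained $e$.
7. **if** $\beta=0$, add a two-node cluster for each uncovered ML edge of $X^0$.
8. Add a singleton cluster for each node that is in no cluster.

PROOF OF THE UPPER BOUND: By induction, $(X^t,S_0,\dots,S_{t-1})$ has law $P_t$. Lemma 3 and the triangle inequality give
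$$\mathbb E|M|\le\eta'm\sum_t\theta_t^2=O(\eta'm).\tag{8}$$

*The planted clusters.* The sum $\sum_t|S_t|$ is a sum of independent Bernoulli variables. By Lemma 1 and Chebyshev's inequality, whp it is at most
$$\frac{R(\alpha',\beta')+o(1)}{1-\varepsilon}\cdot\frac mL.\tag{9}$$

In $P_T$, the label and coverage of an edge are independent of those of any edge disjoint from it. So the number of covered CL edges and the number of uncovered ML edges both have variance $O(m\Delta)=o(m^2)$. Their means are
$$(1-q_T)(1-y)m=((1-a)\alpha'+o(1))m\quad\text{and}\quad q_Tx_Tm=(a\beta'+o(1))m.$$
By (8), $|M|=o(m)$ whp. Thus, with respect to the true labels $X^0$, the planted clusters whp have impurity $\alpha'+o(1)$ and incompleteness $\beta'+o(1)$.

*Step 6.* If $\alpha=0$, then $y=1$, so every covered edge is ML in $X^T$. Every covered CL edge of $X^0$ therefore lies in $M$, and Step 6 makes the impurity exactly zero.

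We must check that this step uncovers few edges. For an edge $e$ with first endpoint $v$, put
$$g(e)=\sum_t\mathbf 1[e\subseteq S_t]\,|N(v)\cap S_t|.$$
The summands are independent. The $t$-th is nonzero with probability $\theta_t^2$, and in that case it is dominated by $1+\mathrm{Binomial}(\Delta,\theta_t)$. Lemma 1 gives $\mathbb E\,g(e)^2=O(L^2)$.

Step 6 uncovers at most $\sum_{e\in M}g(e)$ edges. By Cauchy–Schwarz,
$$\mathbb E\sum_{e\in M}g(e)\le\Big(\mathbb E|M|\cdot\sum_{e\in E}\mathbb E\,g(e)^2\Big)^{1/2}=O\big(L\sqrt{\eta'}\,m\big),\tag{10}$$
which is a negligible multiple of $m$.

*Steps 7 and 8.* If $\beta=0$, then $x_T\le L^{-2}$. By (8) and (10), the expected number of uncovered ML edges of $X^0$ before Step 7 is $O(m/L^2)$. So Step 7 whp adds $o(m/L)$ to the size. It makes the incompleteness zero and covers no CL edge. Step 8 adds at most $n=o(m/L)$.

The output thus whp has impurity at most $\alpha$, incompleteness at most $\beta$, and size bounded as in (9). Let $\varepsilon\to0$ and $(\alpha',\beta')\to(\alpha,\beta)$. This completes the proof of Theorem 1. ■

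## 6. Evaluating the Trade-off

Table 2 lists some limiting values given by Theorem 1. Small error rates buy only modest savings.

| Impurity | Incompleteness | Relative size |
|---|---|---|
| 0 | 0 | 1 |
| 0.01 | 0.01 | 0.919 |
| 0 | 0.10 | 0.758 |
| 0.10 | 0.10 | 0.531 |
| 0 | 0.50 | 0.311 |
| 0.25 | 0.25 | 0.189 |

**Table 2:** The limit of $W^*(\alpha,\beta)/W^*(0,0)$ for $a=1/2$.

A single cluster and a clustering into singletons both have impurity plus incompleteness equal to one. On random labels, any fixed improvement on this requires on the order of $\Delta/\ln\Delta$ copies per node.

COROLLARY 1. *Let $\Gamma$ be nearly regular and randomly labeled. For every $\delta>0$ there is $c>0$ such that whp every clustering of size at most $cm/\ln\Delta$ has impurity plus incompleteness at least $1-\delta$.*

PROOF: If the sum is below $1-\delta$, round both metrics up to multiples of $\delta/4$. This gives one of finitely many pairs, each with sum below one and hence with positive rate. Apply Theorem 1 to these pairs. ■

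The objective proposed in [17] is
$$Q=\lambda_1|E_{\rm incomplete}|+\lambda_2|E_{\rm impure}|+\lambda_3(W-n).$$
That paper treats the case in which clones are much cheaper than violations. On random labels, the three terms compete when a clone costs on the order of $\ln\Delta$ violations.

THEOREM 2. *Let $\Gamma$ be nearly regular and randomly labeled. Fix $\lambda_1,\lambda_2,\tau>0$ and let $\lambda_3=\tau\ln\Delta$. Then $\min Q/m$ converges in probability to the minimum over $[0,1]^2$ of*
$$\Phi(\alpha,\beta)=\lambda_1a\beta+\lambda_2(1-a)\alpha+\tau R(\alpha,\beta).$$
*If $a=1/2$ and $\lambda_1=\lambda_2=\lambda$, this minimum is $\tau\ln\frac{2}{1+\exp(-\lambda/\tau)}$. In that case, whp every optimal clustering has both impurity and incompleteness equal to*
$$\frac{1}{1+\Delta^{\lambda/\lambda_3}}+o(1).$$

PROOF: We have $\lambda_3n=o(m)$. The minimum of $\Phi$ is attained where $\alpha+\beta\le1$. The upper bound therefore follows from Theorem 1 and continuity.

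For the lower bound, round the two metrics of a clustering up to a fixed fine grid. Apply Theorem 1 at the finitely many grid points of positive rate. Since $R$ is uniformly continuous, whp every clustering with metrics $(\alpha,\beta)$ has $Q/m\ge\Phi(\alpha,\beta)-o(1)$.

In the symmetric case put $\gamma=(\alpha+\beta)/2$. If $\gamma\ge1/2$, then $\Phi\ge\lambda/2$. If $\gamma<1/2$, Fano's inequality [6] gives $R\ge\ln2-h(\gamma)$. Equality holds exactly when covered and uncovered edges have the same error rate, which means $\alpha=\beta$.

The function $\lambda\gamma+\tau(\ln2-h(\gamma))$ is uniquely minimized at $\gamma=1/(1+\exp(\lambda/\tau))$. There it takes the stated value, which is below $\lambda/2$. So $\Phi$ has a unique minimizer, and the metrics of optimal clusterings converge to it. Finally, $\exp(\lambda/\tau)=\Delta^{\lambda/\lambda_3}$. ■

## 7. Related Work

The three metrics and the objective $Q$ are due to Scripps and Tan [17]. Cloning has since been studied under the name of vertex splitting, mainly for its computational complexity [4, 7].

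The closest published results concern complete $\Gamma$ with $\alpha=\beta=0$. A clustering is then an edge clique cover of the random graph $G(n,a)$. Frieze and Reed [8] showed that the least number of cliques has order $n^2/\log^2n$. Füredi and Kantor [9] showed that the least possible maximum number of cliques at a node has order $n/\log n$. Guo, Patton and Warnke [10] extended these results to clique partitions and sparser random graphs, and sharpened the lower bounds. These works give the order of $W^*(0,0)$ for complete $\Gamma$. They allow no errors, and every non-edge is a cannot-link. Theorem 1 gives the leading constant, allows both kinds of error, and holds for every nearly regular placement of the constraints.

Entropy divided by a logarithm is a familiar form of answer in circuit complexity, beginning with Lupanov and Nechiporuk. Pippenger [16] connected rate–distortion theory with the complexity of partially specified Boolean functions. Krapivin, Przybocki, Sanhueza-Matamala and Subercaseaux [12] obtained the sharp entropy constant for the total size of biclique partitions. Their construction uses very unbalanced bicliques, and does not apply directly here because a cluster also covers the pairs within each side.

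Several ingredients of our proof have known sources. The lower bound is the usual counting converse of rate–distortion theory [6, 18]. Achlioptas and Coja-Oghlan [1] transfer properties from planted to uniformly random instances. For complete $\Gamma$, the first cluster size in (2) lies just below the detection threshold for a planted dense subgraph, found by Arias-Castro and Verzelen [3]. The Jensen step (3) is familiar from soft-covering arguments [11], and the sequential coupling follows Marton [13]. The probes are in the spirit of the cavity method [14] and of Montanari's use of auxiliary observations [15].

## 8. Conclusions and Future Work

For random labels on a nearly regular constraint graph of growing degree, we have determined the leading-order trade-off among impurity, incompleteness and size. It depends on the graph only through $m$ and $\Delta$.

Three questions remain open. First, PLANT samples from posterior distributions, and we do not know what size can be reached in polynomial time. Second, our lower bound only needs maximum degree at most $\Delta$ and $m/n\to\infty$, but we have not determined the optimum when the degrees vary widely. Third, we have kept $\alpha$ and $\beta$ fixed. The range $\alpha+\beta\to1$, which includes clusterings with a bounded number of copies per node, needs a finer analysis.

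## 9. References

[1] D. Achlioptas, A. Coja-Oghlan, *Algorithmic barriers from phase transitions*. FOCS, 2008.

[2] N. Alon, J. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[3] E. Arias-Castro, N. Verzelen, *Community detection in dense random networks*. Annals of Statistics 42, 2014.

[4] M. Bentert, A. Crane, P. G. Drange, F. Reidl, B. D. Sullivan, *Correlation clustering with vertex splitting*. arXiv:2402.10335, 2024.

[5] C. Borgs, J. Chayes, J. Kahn, L. Lovász, *Left and right convergence of graphs with bounded degree*. Random Structures & Algorithms 42, 2013.

[6] T. Cover, J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[7] A. Firbas, A. Dobler, F. Holzer, J. Schafellner, M. Sorge, A. Villedieu, M. Wißmann, *The complexity of cluster vertex splitting and company*. arXiv:2309.00504, 2023.

[8] A. Frieze, B. Reed, *Covering the edges of a random graph by cliques*. Combinatorica 15, 1995.

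[9] Z. Füredi, I. Kantor, *Kneser ranks of random graphs and minimum difference representations*. arXiv:1701.08292, 2017.

[10] H. Guo, K. Patton, L. Warnke, *Prague dimension of random graphs*. arXiv:2011.09459, 2020.

[11] J. Hou, G. Kramer, *Informational divergence approximations to product distributions*. Canadian Workshop on Information Theory, 2013.

[12] A. Krapivin, B. Przybocki, N. Sanhueza-Matamala, B. Subercaseaux, *Optimal and efficient partite decompositions of hypergraphs*. arXiv:2511.11855, 2025.

[13] K. Marton, *A simple proof of the blowing-up lemma*. IEEE Transactions on Information Theory 32, 1986.

[14] M. Mézard, A. Montanari, *Information, Physics, and Computation*. Oxford University Press, 2009.

[15] A. Montanari, *Estimating random variables from random sparse observations*. European Transactions on Telecommunications 19, 2008.

[16] N. Pippenger, *Information theory and the complexity of Boolean functions*. Mathematical Systems Theory 10, 1977.

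[17] J. Scripps, P.-N. Tan, *Clustering in the presence of bridge-nodes*. SIAM International Conference on Data Mining, 2006.

[18] C. E. Shannon, *Coding theorems for a discrete source with a fidelity criterion*. IRE National Convention Record, 1959.
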